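\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sk}{\mathcal{S}_k}
\newcommand{\wmin}{\omega_{\min}}
\newcommand{\sgn}{\operatorname{sign}}

\title{Short Proofs of the Oracle and Consistency Properties of\\ Two-Stage Penalized Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the oracle theorem of Chen, Ren, Zhang and Zhang for two-stage penalized least squares, and of their estimation and selection theorems for systems of growing size. All three are read off the optimality conditions of the second stage. For a fixed system, one projection cancels the first-stage noise. For a growing system, the estimation error is bounded by a multiple of the true coefficient vector in $L_1$ norm, so the penalty already dominates the error in the fitted design. No restricted eigenvalue or irrepresentable condition then has to be established for that design. The original rates and probability bounds are retained, and one hypothesis of each high-dimensional theorem is removed.
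\end{abstract}

\section{Introduction}

Let the $n\times p$ matrix $Y$ and the $n\times q$ matrix $X$ hold $n$ observations of endogenous and exogenous variables, linked by the structural equations
\begin{equation}\label{model}
Y=Y\Gamma+X\Psi+\epsilon .
\end{equation}
Here $\Gamma$ has zero diagonal and $I-\Gamma$ is invertible. The entries of $\epsilon$ are independent, and those in column $k$ are $N(0,\sigma_k^2)$. They are also independent of $X$, which we treat as fixed.

\citet{Chen2018} introduced the two-stage penalized least squares (2SPLS) method for this model. It predicts the endogenous variables by ridge regression, and then applies the adaptive lasso of \citet{Zou2006} to the predictions. Their Theorem~5.3 gives the oracle properties for fixed $p$ and $q$. Their Theorems~5.5 and~5.6 give error bounds and selection consistency when $p$ and $q$ diverge. We prove all three.

The only earlier proofs known to us are the original ones. For fixed dimensions, they expand the Gram matrix into four terms and the score into six, and then appeal to epi-convergence \citep{Geyer1994,Knight2000}. For divergent dimensions, they bound fifteen terms and use the Hanson--Wright inequality twice. They also need two lemmas that transfer the restricted eigenvalue and irrepresentable conditions from the ideal design to the fitted one, the second through a perturbation bound for matrix inverses. \citet{Lin2015} had used such transfers for the two-stage lasso, and \citet{Ren2018} used them for pairs of networks. More recently, \citet{Kelekidou2026} obtained oracle results in higher dimensions, for a refitted estimator and under different assumptions.

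We avoid the transfers by treating the error in the Gram matrix as noise. The idea of controlling a design error through an $L_1$ bound on the estimator comes from \citet{Rosenbaum2010}. We observe that the tuning parameter prescribed for 2SPLS is already large enough for this purpose, in selection as well as in estimation. The only probabilistic tools needed are Markov's inequality, the Gaussian tail bound and Slutsky's theorem. No result of \citet{Chen2018} is used.

Section~\ref{sec-model} treats identifiability, and Section~\ref{sec-method} derives the optimality conditions. The theorems are stated in Section~\ref{sec-theory} and discussed in Section~\ref{sec-disc}. Their proofs are in the appendices.

\section{The Model and Its Identifiability}\label{sec-model}

A subscript $j$ selects a column of a matrix, and $-k$ deletes column $k$. Let $\gamma_k$ be column $k$ of $\Gamma$ without its diagonal entry, and let $\Sk$ be the known support of $\Psi_k$. The assumptions carry the same labels as in \citet{Chen2018}.

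\begin{description}
\item[Assumption A.] The sets $\mathcal S_1,\dots,\mathcal S_p$ are nonempty and pairwise disjoint.
\end{description}

Put $\pi=\Psi(I-\Gamma)^{-1}$, $\xi=\epsilon(I-\Gamma)^{-1}$ and $Z=X\pi$. Since $\pi=\pi\Gamma+\Psi$ and $\xi=\xi\Gamma+\epsilon$, we have
\begin{equation}\label{reduced}
Y=Z+\xi,\qquad Z_k=Z_{-k}\gamma_k+X\Psi_k,\qquad \xi_k=\xi_{-k}\gamma_k+\epsilon_k .
\end{equation}
We need the classical rank condition in the following form.

\begin{prp}\label{rank}
Under Assumption A, if $\pi_{-k}v$ vanishes outside $\Sk$, then $v=0$.
\end{prp}

\begin{proof}
Extend $v$ to $\bar v\in\mathbb R^p$ by $\bar v_k=0$, and let $w=(I-\Gamma)^{-1}\bar v$. Then $\Psi w=\pi_{-k}v$ vanishes on $\mathcal S_j$ for every $j\ne k$, which forces $w_j=0$. Row $k$ of $(I-\Gamma)w=\bar v$ now reads $w_k=0$.
\end{proof}

\section{The Score View of the Two-Stage Penalized Least Squares Method}\label{sec-method}

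\subsection{The Estimator}

Under the assumptions below, $X$ has full column rank for large $n$. The first stage computes
\[
\hat Z_j=P_{\tau_j}Y_j,\qquad P_\tau=X(X^TX+\tau I)^{-1}X^T,
\]
with nonrandom $\tau_j>0$. We write $P=P_0$ for the projection onto the column space of $X$.

The second stage treats one node $k$ at a time, and we drop that index where possible. Thus $\gamma$ is the coefficient vector at node $k$. From now on $\gamma_j$, $j\ne k$, denotes its $j$-th coordinate, and $\A$ denotes its support. Let $H$ project onto the orthogonal complement of the columns of $X$ indexed by $\Sk$. Given $\lambda>0$ and positive weights $\omega_j$, a 2SPLS estimator $\hat\gamma$ is any minimizer of
\[
F(b)=\frac1{2n}\|H(Y_k-\hat Z_{-k}b)\|_2^2+\ell\sum_j\omega_j|b_j|,\qquad \ell=\lambda/n .
\]
Its support is $\hat\A$. An infinite weight fixes its coordinate at zero, with $\infty\cdot0=0$.

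\subsection{The Optimality Conditions}

Define the ideal and fitted designs and their Gram matrices by
\[
D=n^{-1/2}HZ_{-k},\qquad \hat D=n^{-1/2}H\hat Z_{-k},\qquad V=D^TD,\qquad \hat V=\hat D^T\hat D .
\]
The score at the true parameter is $U=n^{-1/2}\hat D^T(Y_k-\hat Z_{-k}\gamma)$. The columns of $D$ and $\hat D$ lie in the column space of $X$, so $D^TP=D^T$ and $\hat D^TP=\hat D^T$. Also $HX\Psi_k=0$. Hence (\ref{reduced}) gives
\begin{equation}\label{score}
U=n^{-1/2}\hat D^T\{P\xi_k-(\hat Z_{-k}-Z_{-k})\gamma\}.
\end{equation}
With $\Delta=\hat\gamma-\gamma$, the negative gradient of the quadratic part of $F$ at $\hat\gamma$ is
\begin{equation}\label{grad}
G=U-\hat V\Delta .
\end{equation}
Optimality in coordinate $j$ means that
\begin{equation}\label{kkt}
|G_j|\le\ell\omega_j,\qquad G_j\hat\gamma_j=\ell\omega_j|\hat\gamma_j| .
\end{equation}
All three theorems will be deduced from (\ref{score})--(\ref{kkt}).

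\section{Theoretical Properties}\label{sec-theory}

\subsection{The Size of the System is Fixed}

Here $p$, $q$ and the parameters of (\ref{model}) do not depend on $n$. The weights are $\omega_j=|\tilde\gamma_j|^{-\delta}$, where $\delta>0$ and $\tilde\gamma$ is any estimator with $\tilde\gamma-\gamma=O_p(n^{-1/2})$.

\begin{description}
\item[Assumption B.] The matrix $n^{-1}X^TX$ has a positive definite limit $C$.
\item[Assumption C.] $\tau_j=o(\sqrt n)$ for every $j$.
\end{description}

Under Assumption B, $V$ converges to
\[
M=\pi_{-k}^T\big(C-C_{\bullet\Sk}C_{\Sk\Sk}^{-1}C_{\Sk\bullet}\big)\pi_{-k},
\]
where a dot stands for all indices. The middle factor vanishes in the rows and columns indexed by $\Sk$, and its remaining block is a positive definite Schur complement. So $M$ is positive definite by Proposition~\ref{rank}.

\begin{thm}[Oracle Properties]\label{oracle}
Let Assumptions A, B and C hold, and let $\lambda/\sqrt n\to0$ and $\lambda n^{(\delta-1)/2}\to\infty$. Then
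\begin{enumerate}
\item[a.] $\Pr(\hat\A=\A)\to1$;
\item[b.] $\sqrt n(\hat\gamma_\A-\gamma_\A)\to_d N(0,\sigma_k^2M_{\A\A}^{-1})$.
\end{enumerate}
\end{thm}

This is Theorem~5.3 of \citet{Chen2018}. It holds because the vector in braces in (\ref{score}) equals $P\epsilon_k+o_p(1)$. For $\tau_j=0$ the cancellation is exact, and is the one behind classical two-stage least squares \citep{Theil1953,Basmann1957}. After this step we prove the rate, the sparsity and the limit law in turn, as in \citet{Fan2001}. Inactive coordinates are excluded by (\ref{kkt}), as in \citet{Zou2006} and the original proof.

\subsection{The Size of the System is Divergent}

Now $p\to\infty$, and the parameters may depend on $n$. The weights are arbitrary positive numbers, possibly depending on the data. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column sum and row sum, and $\|\cdot\|_{\max}$ is the largest absolute entry.

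\begin{description}
\item[Assumption B$'$.] $p\asymp q=o(n)$. For positive constants $c_0,c_1,c_2,\sigma$, the singular values of $I-\Gamma$ are at least $c_0$, those of $n^{-1/2}X$ lie in $[c_2,c_1]$, and $\max_j\sigma_j\le\sigma$.
\item[Assumption C$'$.] $r_{\max}=\max_j\tau_j^2\|\pi_j\|_2^2/n=o(n)$.
\end{description}

The bound on the error variances is implicit in \citet{Chen2018}, whose constants depend on $\max_j\sigma_j$. Fix a sequence $f_n\to\infty$ with $f_n=o(n)$, and put $m_n=r_{\max}\vee q\vee f_n$ and
\[
\rho_n=\|\Gamma\|_1\|\pi\|_1\sqrt{\frac{m_n\log p}{n}},\qquad
h_n=(\|\Gamma\|_1^2\wedge1)\Big(\frac nq\|\pi\|_1^2\wedge m_n\Big)\log p .
\]
Let $\wmin=\min_j\omega_j$ and $\bar\omega=\max_{j\in\A}\omega_j$, with $\bar\omega=0$ if $\A$ is empty.

\begin{description}
\item[Assumption D.] $a_1\rho_n\le\ell\wmin\le a_2\rho_n$ for positive constants $a_1,a_2$.
\end{description}

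One lemma contains all the probability that we need. Set
\[
L=c_1\|\pi\|_1,\qquad K=1/c_2+\sqrt6\,\sigma/c_0,\qquad \eta=K\sqrt{m_n/n}.
\]
The columns of $D$ have length at most $L$, and $\eta$ will bound those of $\hat D-D$.

\begin{lem}\label{noise}
Let Assumptions A, B$'$, C$'$ and D hold, and fix $\kappa>0$. There is a constant $C_0>0$ such that, for all large $n$, with probability at least $1-4pq\,e^{-C_0h_n}-pe^{-f_n}$,
\begin{equation}\label{good}
\|U\|_\infty\le\kappa\ell\wmin
\qquad\text{and}\qquad
\|\gamma\|_1\|\hat V-V\|_{\max}\le\kappa\ell\wmin
\end{equation}
at every node for which $\gamma=0$ or $\eta\le L$.
\end{lem}

The second inequality makes $(\hat V-V)\Delta$ small relative to the penalty whenever $\|\Delta\|_1$ is comparable to $\|\gamma\|_1$. This lets us work with $V$ in both of the following theorems. The constants in their hypotheses are common to the nodes considered, and the conclusions hold simultaneously at those nodes.

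\begin{thm}[Estimation Consistency]\label{estimation}
Let Assumptions A, B$'$, C$'$ and D hold. Suppose that $\bar\omega\le\omega_j$ for all $j\notin\A$, and that for a constant $\phi_0>0$,
\begin{equation}\label{re}
\|Dv\|_2\ge\phi_0\|v_\A\|_2\quad\text{whenever}\quad\|v_{\A^c}\|_1\le3\|v_\A\|_1 .
\end{equation}
Then there are constants $C_3,C_4>0$ such that, with probability at least $1-4pq\,e^{-C_3h_n}-pe^{-f_n}$, every 2SPLS estimator satisfies
\[
\|\hat\gamma-\gamma\|_1\le\frac{8C_4\bar\omega}{\phi_0^2\wmin}|\A|\rho_n,
\qquad
\frac1n\|H\hat Z_{-k}(\hat\gamma-\gamma)\|_2^2\le\frac{C_4^2\bar\omega^2}{\phi_0^2\wmin^2}|\A|\rho_n^2 .
\]
\end{thm}

Let $W_\A$ and $W_{\A^c}$ be the diagonal matrices of the weights in $\A$ and $\A^c$, and put $\theta=\|V_{\A\A}^{-1}W_\A\|_\infty$.

\begin{thm}[Selection Consistency]\label{selection}
Let Assumptions A, B$'$, C$'$ and D hold. Suppose that $V_{\A\A}$ is invertible and that, for a constant $\zeta\in(0,1)$,
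\begin{equation}\label{ic}
\min_{j\in\A}|\gamma_j|>\frac{2\ell\theta}{2-\zeta},
\qquad
\|W_{\A^c}^{-1}V_{\A^c\A}V_{\A\A}^{-1}W_\A\|_\infty<1-\zeta .
\end{equation}
Then there is a constant $C_5>0$ such that, with probability at least $1-4pq\,e^{-C_5h_n}-pe^{-f_n}$, every 2SPLS estimator has $\sgn\hat\gamma=\sgn\gamma$. In particular, $\hat\A=\A$.
\end{thm}

These results contain Theorems~5.5 and~5.6 of \citet{Chen2018}. Their Theorem~5.5 assumes in addition that
\begin{equation}\label{extra}
\sqrt{m_n/n}+L\le\sqrt{L^2+\phi_0^2/(64C_2|\A|)},
\end{equation}
where $C_2$ is a constant from their first-stage bound. Their Theorem~5.6 assumes a stronger inequality of the same form, and concludes that some minimizer has the correct support.

The proof of Theorem~\ref{estimation} ends with the cone argument of \citet{Bickel2009}. The second condition in (\ref{ic}) is a weighted form of the irrepresentable condition \citep{Zhao2006}. We use it through the primal--dual witness construction of \citet{Wainwright2009}, keeping the ideal matrix and carrying a remainder, as \citet{Ravikumar2011} did for covariance selection. Both arguments are given in full.

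It suffices to prove the two theorems for large $n$. Indeed, decreasing $C_3$ and $C_5$ makes the probability bounds negative for any given finite set of $n$.

\section{Discussion}\label{sec-disc}

Earlier analyses ask the fitted design to behave like the ideal one on a whole cone of vectors, or after inversion of a Gram matrix. Conditions such as (\ref{extra}) serve that purpose. The optimality conditions, however, involve $\hat V-V$ only through its action on the single vector $\Delta$. The tuning parameter must in any case dominate the first-stage error acting on $\gamma$, because that term occurs in the score (\ref{score}). Comparing $\|\Delta\|_1$ with $\|\gamma\|_1$ therefore replaces both transfer lemmas.

In the divergent case, we use only that the first-stage predictions lie in the column space of $X$ and are within $K\sqrt{m_n}$ of their targets. The proofs apply to any other first stage with these two properties. Like the original theorems, ours assume $q=o(n)$ and prescribed orders for the tuning parameters. They do not show that cross-validation attains those orders.

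\appendix

\section*{Appendix A: Proof of Theorem~\ref{oracle}}

Stochastic orders of vectors and matrices refer to their Euclidean norms. The operator norm of $P-P_{\tau_j}$ is at most $\tau_j/\lambda_{\min}(X^TX)=o(n^{-1/2})$, and $\|Y_j\|_2=O_p(\sqrt n)$. Therefore
\[
\hat Z_j-Z_j=P\xi_j+o_p(1).
\]
Here $P\xi_j=O_p(1)$, since $E\|P\xi_j\|_2^2$ is $q$ times the variance of an entry of $\xi_j$. Likewise $P\epsilon_k=O_p(1)$. Thus $\hat D=D+o_p(1)$, and by (\ref{reduced}) the vector in braces in (\ref{score}) is $P\epsilon_k+o_p(1)$. As $D^T\epsilon_k\sim N(0,\sigma_k^2V)$ and $V\to M$, we obtain
\begin{equation}\label{limits}
\hat V\to_pM,\qquad \sqrt n\,U=D^T\epsilon_k+o_p(1)\to_dN(0,\sigma_k^2M).
\end{equation}
The conditions on $\lambda$ and $\tilde\gamma$ give
\begin{equation}\label{weights}
\sqrt n\,\ell\omega_j=
\begin{cases}
\lambda n^{-1/2}|\tilde\gamma_j|^{-\delta}\to_p0, & j\in\A,\\[2pt]
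\lambda n^{(\delta-1)/2}|\sqrt n\,\tilde\gamma_j|^{-\delta}\to_p\infty, & j\notin\A.
\end{cases}
\end{equation}

By (\ref{kkt}) and (\ref{weights}), $G_\A=o_p(n^{-1/2})$, while $G_j\Delta_j=G_j\hat\gamma_j\ge0$ for $j\notin\A$. Hence
\[
\Delta^T\hat V\Delta=\Delta^T(U-G)\le\|\Delta\|_2\big(\|U\|_2+\|G_\A\|_2\big).
\]
Since $M$ is positive definite, this and (\ref{limits}) give $\Delta=O_p(n^{-1/2})$. Then $G=O_p(n^{-1/2})$ by (\ref{grad}).

For $j\notin\A$, (\ref{weights}) now shows that $|G_j|<\ell\omega_j$ with probability tending to one, and then $\hat\gamma_j=0$ by (\ref{kkt}). For $j\in\A$ we have $\hat\gamma_j\to_p\gamma_j\ne0$. This proves part a. On the event $\hat\A=\A$, the rows of (\ref{grad}) in $\A$ read
\[
\hat V_{\A\A}\sqrt n\,\Delta_\A=\sqrt n\,U_\A-\sqrt n\,G_\A=\sqrt n\,U_\A+o_p(1).
\]
Part b follows from (\ref{limits}) and Slutsky's theorem. \qed

\section*{Appendix B: Proof of Lemma~\ref{noise}}

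Each $\xi_j=\epsilon(I-\Gamma)^{-1}e_j$ has independent, identically distributed centered normal entries, with standard deviation at most $\sigma_*=\sigma/c_0$. Put $t=\beta\sqrt{h_n}$ with $\beta=\kappa a_1/\{2(c_1+K)\}$, and fix an orthonormal basis of the column space of $X$. Consider the event that, for every $k$,
\begin{enumerate}
\item[(i)] $\|P\xi_k\|_2\le\sigma_*\sqrt{6m_n}$;
\item[(ii)] $|v^T\xi_k|\le t\|v\|_2$ whenever $v$ is a basis vector or a column of the matrix $D$ of node $k$.
\end{enumerate}
Since $Ee^{\chi_q^2/4}=2^{q/2}$, Markov's inequality shows that (i) fails at a given $k$ with probability at most $2^{q/2}e^{-3m_n/2}\le e^{-f_n}$. Assumption A gives $p\le q$, so (ii) comprises at most $2pq$ inequalities in all. Each fails with probability at most $2e^{-t^2/(2\sigma_*^2)}$. The event thus has the required probability, with $C_0=\beta^2/(2\sigma_*^2)$. We work on this event.

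The ridge error is
\[
\hat Z_j-Z_j=P_{\tau_j}\xi_j-\tau_jX(X^TX+\tau_jI)^{-1}\pi_j .
\]
By the singular value decomposition of $X$, the two terms have lengths at most $\|P\xi_j\|_2$ and $\tau_j\|\pi_j\|_2/(c_2\sqrt n)\le\sqrt{m_n}/c_2$. So (i) gives
\[
\|\hat D_j-D_j\|_2\le n^{-1/2}\|\hat Z_j-Z_j\|_2\le\eta .
\]
Since $\|D_j\|_2\le L$, we have $\|\hat V-V\|_{\max}\le(2L+\eta)\eta$. By (ii), $\|P\xi_k\|_2\le t\sqrt q$. Writing $\hat D_j^TP\xi_k=D_j^T\xi_k+(\hat D_j-D_j)^TP\xi_k$ in (\ref{score}), we get
\[
|U_j|\le\frac{Lt}{\sqrt n}+\eta t\sqrt{\frac qn}+(L+\eta)\eta\|\gamma\|_1 .
\]
The definition of $h_n$ gives $h_n\le\|\Gamma\|_1^2m_n\log p$ and $h_n\le\|\Gamma\|_1^2\|\pi\|_1^2(n/q)\log p$. Hence the first two terms sum to at most $(c_1+K)\beta\rho_n=\kappa a_1\rho_n/2$. If $\gamma=0$ or $\eta\le L$, then
\[
(2L+\eta)\eta\|\gamma\|_1\le3L\eta\|\Gamma\|_1=\frac{3c_1K}{\sqrt{\log p}}\,\rho_n\le\frac{\kappa a_1\rho_n}{2}
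\]
for large $n$, because $p\to\infty$. Both inequalities in (\ref{good}) follow, as $a_1\rho_n\le\ell\wmin$. \qed

\section*{Appendix C: Proof of Theorem~\ref{estimation}}

If $\gamma\ne0$, taking $v=e_j$ with $j\in\A$ in (\ref{re}) gives $L\ge\phi_0$. Since $\eta\to0$, we then have $\eta\le L$ for large $n$.\footnote{This is the only use of $r_{\max}=o(n)$. If Assumption C$'$ is read node by node, without uniformity, the original hypothesis (\ref{extra}) gives $\eta=O(L)$ instead. Lemma~\ref{noise} holds under that condition too, with another constant in place of the factor $3$ in its proof.} We may therefore assume (\ref{good}) with $\kappa=1/10$. By (\ref{grad}) and (\ref{kkt}),
\begin{equation}\label{basic}
0\le\Delta^T\hat V\Delta=\Delta^T(U-G)\le\kappa\ell\wmin\|\Delta\|_1+\ell\sum_j\omega_j(|\gamma_j|-|\hat\gamma_j|).
\end{equation}
As $|\gamma_j|-|\hat\gamma_j|\le2|\gamma_j|-|\Delta_j|$, the sum is at most $2\bar\omega\|\gamma\|_1-\wmin\|\Delta\|_1$. It follows that
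\[
\wmin\|\Delta\|_1\le4\bar\omega\|\gamma\|_1 .
\]
This settles the case $\gamma=0$. Otherwise $\wmin\le\bar\omega$, and (\ref{good}) gives
\[
|\Delta^T(\hat V-V)\Delta|\le\|\hat V-V\|_{\max}\|\Delta\|_1^2\le4\kappa\ell\bar\omega\|\Delta\|_1 .
\]
By the ordering of the weights, the sum in (\ref{basic}) is also at most $\bar\omega(\|\Delta_\A\|_1-\|\Delta_{\A^c}\|_1)$. Put $R=\|D\Delta\|_2\vee\|\hat D\Delta\|_2$. Since $5\kappa=1/2$, we conclude that
\[
R^2\le\tfrac12\ell\bar\omega\big(3\|\Delta_\A\|_1-\|\Delta_{\A^c}\|_1\big).
\]
Thus $\Delta$ lies in the cone of (\ref{re}), and $\|\Delta_\A\|_1\le|\A|^{1/2}R/\phi_0$. Substitution yields
\[
R\le\frac{3\ell\bar\omega|\A|^{1/2}}{2\phi_0},\qquad
\|\Delta\|_1\le4\|\Delta_\A\|_1\le\frac{6\ell\bar\omega|\A|}{\phi_0^2}.
\]
Since $\ell\le a_2\rho_n/\wmin$, both assertions hold with $C_4=3a_2/2$. \qed

\section*{Appendix D: Proof of Theorem~\ref{selection}}

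Put $\kappa=\zeta/(4-\zeta)$ and $x_0=2/(2-\zeta)$, so that $\kappa<1<x_0$ and $x_0=1+\kappa(1+x_0)$.

We first check that Lemma~\ref{noise} applies. If $\gamma\neq0$, take $j\in\A$. Since $V_{\A\A}$ is positive definite, $\theta\ge(V_{\A\A}^{-1})_{jj}\,\omega_j\ge\omega_j/V_{jj}\ge\wmin/L^2$. By (\ref{ic}) and Assumption D,
\[
\|\Gamma\|_1\ge|\gamma_j|>\ell\theta\ge\frac{a_1\rho_n}{L^2}
=\|\Gamma\|_1\,\frac{a_1\sqrt{\log p}}{c_1K}\,\frac{\eta}{L}.
\]
Hence $\eta\le L$ for large $n$, and we may assume (\ref{good}).

Let $\check\gamma$ be any minimizer of $F$ among vectors vanishing outside $\A$. Define $\Delta$ and $G$ with $\check\gamma$ in place of $\hat\gamma$, so that (\ref{kkt}) holds for $j\in\A$. Write
\[
\Delta_\A=\ell\,V_{\A\A}^{-1}W_\A z,\qquad x=\|z\|_\infty,
\]
with $x=0$ if $\A$ is empty. For $j\in\A$ we have $|\Delta_j|\le\ell\theta x\le x|\gamma_j|$. Thus $\|\Delta\|_1\le x\|\gamma\|_1$, and (\ref{good}) gives
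\begin{equation}\label{ideal}
\|G+V\Delta\|_\infty=\|U-(\hat V-V)\Delta\|_\infty\le\kappa(1+x)\ell\wmin .
\end{equation}

For $j\in\A$ we have $(V\Delta)_j=\ell\omega_jz_j$ and $|G_j|\le\ell\omega_j$. So (\ref{ideal}) implies $x\le1+\kappa(1+x)$, that is, $x\le x_0$. Then $|\Delta_j|\le\ell\theta x_0<|\gamma_j|$ on $\A$, and $\sgn\check\gamma=\sgn\gamma$.

For $j\notin\A$, the second condition in (\ref{ic}) gives $|(V\Delta)_j|<(1-\zeta)x_0\ell\omega_j$. By (\ref{ideal}) again,
\[
\frac{|G_j|}{\ell\omega_j}<(1-\zeta)x_0+\kappa(1+x_0)=(2-\zeta)x_0-1=1 .
\]
Finally, $G_j\check\gamma_j=\ell\omega_j|\check\gamma_j|$ for all $j$. Convexity of the quadratic part of $F$ therefore gives, for every $b$,
\[
F(b)-F(\check\gamma)\ge\sum_j\big(\ell\omega_j|b_j|-G_jb_j\big)\ge\sum_{j\notin\A}\big(\ell\omega_j-|G_j|\big)|b_j| .
\]
So every minimizer of $F$ vanishes outside $\A$. It is then one of the vectors $\check\gamma$ considered above, and has the signs of $\gamma$. \qed

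\end{document}
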